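# Online Social Welfare Function-based Resource Allocation: A One-Potential Regret Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly gives $k$ resources to $n$ individuals and scores each randomized allocation with a social welfare function (SWF). Pardeshi, Foubert, and Singh (2026) showed that their algorithm SWF-UCB has regret $\tilde{\mathcal O}(n+\sqrt{nkT})$, with high probability and for all horizons $T$ at once. We give a simpler proof of this theorem. The idea is to follow just one individual per round, the one with the largest probability-weighted uncertainty. A one-step inequality for a single potential then replaces the per-individual bounds on allocation counts, the burn-in case analysis, and the summation of confidence widths. The argument also gives the stronger rate $\tilde{\mathcal O}(n/k+\sqrt{nT})$, with explicit constants. We prove the algorithm's confidence sequence as well, so Ville's inequality is the only result we quote.

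## 1. Introduction

A clinic or school that hands out scarce appointments learns how much a person benefits only by serving that person. Pardeshi, Foubert, and Singh (2026), henceforth PFS, model this as online maximization of an SWF of expected utilities. Their algorithm, SWF-UCB, chooses allocation probabilities that would be optimal if every mean utility equalled its upper confidence bound. Their main guarantee (PFS, Theorem 5.2) is a time-uniform regret bound for every monotone, Lipschitz SWF in their framework.

The difficulty is that regret depends on allocation *probabilities*, while uncertainty shrinks only with *realized* allocations. PFS connect the two separately for each individual, by showing that every allocation count keeps pace with the corresponding sum of probabilities.

No such comparison is needed. The SWF is Lipschitz in the $\ell_\infty$ norm, so one individual controls the regret of a round, and that individual is known before the allocation is drawn. We give this individual a token if they are served. The sum of the square roots of the token counts never exceeds $\sqrt{nT}$, and its expected increase pays for the round's regret.

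The contributions are as follows. First, we bound the cumulative confidence width of an arbitrary allocation rule with this potential (Lemma 5.1). Second, we deduce a regret bound whose leading term does not involve $k$ (Theorem 5.2), and recover the PFS bound with all of its logarithmic factors (Corollary 5.3). Third, we observe that the same proof covers a varying number of resources, a case that PFS leave as a conjecture (Section 6).

## 2. Related Work

The only earlier proof of the theorem that we know of is in PFS, Appendix B.3. Our ingredients have precedents in the bandit literature. The contribution is the choice of a potential that combines them into one step.

**SWF-based allocation.** The model and algorithm are due to PFS. We also keep their first step, the usual optimism inequality (cf. Auer et al., 2002), and rederive it in display (6). The rest of their argument is replaced.

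**Combinatorial bandits.** Chen et al. (2013) analyze monotone rewards that are smooth in the $\ell_\infty$ norm, and their proof already advances a single counter per round. Wang and Chen (2017, Appendix F) allow randomly observed arms under a probability-weighted $\ell_\infty$ condition, which our objective satisfies. Their method groups observation probabilities into dyadic bins. A leading term free of $k$ is already a feature of these analyses. Liu et al. (2023) avoid the bins by exchanging observation probabilities for observation indicators inside an expectation. These papers bound expected regret for bounded outcomes, and do not give the time-uniform, high-probability statement considered here.

**Expected versus realized widths.** A common technique bounds the sum of the realized confidence widths and then transfers the bound to the expected widths by martingale concentration (Gillen et al., 2018; Sankararaman and Slivkins, 2021). Our potential does both jobs at once. The exponential-moment calculation applied to it is the standard one behind multiplicative Chernoff bounds for adapted variables (see, e.g., Lykouris et al., 2018).

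**Confidence sequences.** The radius in SWF-UCB comes from Howard et al. (2021). Our check of its validity is the classical geometric-block argument (Darling and Robbins, 1967; Howard et al., 2021), and we claim no novelty for it.

## 3. Problem setup

There are $n\ge2$ individuals and $k\in[n]$ resources per round. (For $n=1$ there is only one policy, and the regret is zero.) A policy is a vector in
$$\mathcal P_k=\Big\{\mathbf p\in[0,1]^n:\ \sum_i p_i=k\Big\}.$$

Let $\mathcal F_t$ be the history through round $t$. In round $t$ the planner chooses an $\mathcal F_{t-1}$-measurable policy $\mathbf p_t$ and draws a set $S_t$ of $k$ individuals with
$$\mathbb P(i\in S_t\mid\mathcal F_{t-1})=p_{t,i}.$$
Each $i\in S_t$ reveals a utility $u_{t,i}$ whose law, given $\mathcal F_{t-1}$ and $S_t$, is $\mathcal D_i$. This law has mean $\mu_i>0$ and is 1-sub-Gaussian:
$$\mathbb E_{U\sim\mathcal D_i}\,e^{\lambda(U-\mu_i)}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

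The welfare of $\mathbf p$ is $M(\boldsymbol\mu\odot\mathbf p)$, where $\odot$ is the coordinatewise product. We make two assumptions on $M:\mathbb R_+^n\to\mathbb R$.

- **(A1)** *Monotonicity:* $M(\mathbf v)\le M(\mathbf v')$ whenever $\mathbf v\le\mathbf v'$ coordinatewise.
- **(A2)** *Lipschitz continuity:* $|M(\mathbf v)-M(\mathbf v')|\le L\|\mathbf v-\mathbf v'\|_\infty$.

PFS also assume concavity, which they use only for computation. With $\mathbf p^*$ a welfare-maximizing policy, the regret is
$$R(T)=\sum_{t=1}^T r_t,\qquad r_t=M(\boldsymbol\mu\odot\mathbf p^*)-M(\boldsymbol\mu\odot\mathbf p_t)\ge0.$$

### 3.1. The SWF-UCB Algorithm

Let $N_{t,i}$ be the number of rounds before $t$ in which $i$ was served, and let $\hat\mu_{t,i}$ be the average utility of $i$ over those rounds. Fix $\delta\in(0,1)$ and put
$$h(m)=\log\frac{5.2n}{\delta}+\log\log\max\{2m-1,e\},\qquad
\mu^\uparrow_{t,i}=\hat\mu_{t,i}+1.7\sqrt{\frac{h(N_{t,i})}{N_{t,i}}}.$$

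The first $t_0=\lceil n/k\rceil$ rounds follow a fixed schedule that serves everyone at least once. In each later round, SWF-UCB plays
$$\mathbf p_t\in\arg\max_{\mathbf p\in\mathcal P_k}M(\boldsymbol\mu_t^\uparrow\odot\mathbf p).$$

This is the PFS rule, indexed by the count after each update. The maximum in $h$ matters only at $m=1$, where their formula contains the undefined term $\log\log1$. If some $\mu^\uparrow_{t,i}$ is negative, any policy may be played. That does not happen on the event of Lemma 4.1.

## 4. Confidence Sequences Using Ville's Inequality

We quote one result, which is Markov's inequality applied at a stopping time.

**Ville's inequality** (Ville, 1939). *If $(Z_t)$ is a nonnegative supermartingale with initial value $1$, then $\mathbb P(\exists t: Z_t\ge e^x)\le e^{-x}$ for every $x>0$.*

PFS take the validity of the confidence radius from the literature. We verify it directly, for the constants that the algorithm uses.

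**Lemma 4.1** (Confidence sequence). *With probability at least $1-0.92\,\delta$, for all $t>t_0$ and all $i$,*
$$0\le\mu^\uparrow_{t,i}-\mu_i\le3.4\sqrt{h(N_{t,i})/N_{t,i}}.\tag{1}$$

The proof is in Appendix A.1.

## 5. Regret of Online SWF Maximization

### 5.1. Width Bound Using a Potential

For $t>t_0$, define the *width* of round $t$ by
$$w_t=\max_{i\in[n]}\frac{p_{t,i}}{\sqrt{N_{t,i}}}.$$
The following lemma is the core of the argument. It involves neither the SWF nor the utilities.

**Lemma 5.1** (Total width). *Let $\eta\in(0,1)$. For any rule choosing the policies after round $t_0$, with probability at least $1-\eta$, for all $T$,*
$$\sum_{t_0<t\le T}w_t\le4\sqrt{nT}+4\log(1/\eta).\tag{2}$$

Appendix A.2 proves this with the token potential described in the introduction.

### 5.2. Regret Using Monotonicity and Lipschitz Continuity

On the event (1), assumptions (A1) and (A2) bound the regret of a round by a multiple of its width. This gives the main result. Write $\mu_{\max}=\max_i\mu_i$.

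**Theorem 5.2.** *Suppose the utilities are 1-sub-Gaussian and $M$ satisfies (A1) and (A2). With probability at least $1-\delta$, SWF-UCB satisfies, for all $T\in\mathbb N$,*
$$R(T)\le R(t_0)+14L\sqrt{h(T)}\,\Big(\sqrt{nT}+\log\frac{13}{\delta}\Big).$$
*The cost of the initial schedule is $R(t_0)\le L\mu_{\max}\lceil n/k\rceil$.*

To state the PFS bound, let $b=\log(2n/\delta)$ and
$$B(T)=L\sqrt{\log\log\max\{T,e\}+b}\,\Big(nb+\sqrt{(nkT-nb)_+}\Big).$$
The maximum and the positive part make their expression well defined for small $T$.

**Corollary 5.3** (PFS, Theorem 5.2). *Under the same hypotheses, with probability at least $1-\delta$, for all $T\in\mathbb N$,*
$$R(T)\le R(t_0)+49B(T)\le(49+\mu_{\max})B(T).$$

The proofs are in Appendices A.3 and A.4.

*Remark 5.4.* PFS write $R(T)\lesssim B(T)$, and their proof treats every round as an optimized round. For the optimized rounds our constant is absolute. Once the initial schedule is counted, dependence on the means is unavoidable. Take $n=2$, $k=1$, $M(\mathbf v)=(v_1+v_2)/2$, and constant utilities $1$ and $A>1$. Then $R(2)=(A-1)/2$, while $B(2)$ does not depend on $A$.

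## 6. Discussion

**Comparison of the proofs.** Both proofs start from a confidence sequence and optimism. The PFS proof then has six steps:

1. Relax the $\ell_\infty$ norm to the $\ell_1$ norm.
2. Bound each $N_{t,i}$ from below in terms of its cumulative allocation probability, using the master theorem of Howard et al. (2020).
3. Take a union bound over these $n$ events.
4. Split each individual's history at a random burn-in time and treat the two parts separately.
5. Estimate the weighted sum of inverse square roots after the burn-in.
6. Combine the individuals by Cauchy–Schwarz.

Our proof keeps Cauchy–Schwarz. It replaces the other five steps with the one-round inequality (5) and one application of Ville's inequality. Dropping step 1 removes the factor $\sqrt k$, and dropping steps 2–4 reduces the additive term $n\log(2n/\delta)$ to $\log(13/\delta)$.

**Dependence on $k$.** Theorem 5.2 is consistent with the $\Omega(\sqrt{nkT})$ lower bound in PFS, Proposition 5.3. That bound concerns $M(\mathbf v)=\sum_iv_i$, for which $L=n$.

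**Direct extensions.** Suppose round $t$ has $k_t\in[n]$ resources, for an arbitrary fixed sequence $(k_t)$, and is compared with the best policy in $\mathcal P_{k_t}$. The proof of Theorem 5.2 uses the value of $k$ only through the length of the initial schedule. The theorem therefore still holds, with $t_0\le n$ and $R(t_0)\le L\mu_{\max}n$. Since $T\le\sum_{t\le T}k_t$, this gives the rate $\tilde{\mathcal O}\big(n+\sqrt{n\sum_{t\le T}k_t}\big)$ conjectured in PFS, Section 7.

**Future work.** We have not used concavity, and we do not determine whether it allows a better dependence on $n$ at fixed $L$.

## Impact Statement

This paper reanalyzes an existing algorithm. Its guarantees are relative to a chosen SWF and do not indicate whether that SWF suits a given population.

## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

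Chen, W., Wang, Y., and Yuan, Y. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.

Darling, D. A. and Robbins, H. Iterated logarithm inequalities. *Proceedings of the National Academy of Sciences*, 57:1188–1192, 1967.

Gillen, S., Jung, C., Kearns, M., and Roth, A. Online learning with an unknown fairness metric. *NeurIPS*, 2018. arXiv:1802.06936.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49:1055–1080, 2021.

Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023. arXiv:2303.17110.

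Lykouris, T., Sridharan, K., and Tardos, É. Small-loss bounds for online learning with partial information. *COLT*, 2018. arXiv:1711.03639.

Pardeshi, K., Foubert, S., and Singh, A. Online social welfare function-based resource allocation. *ICML*, 2026. arXiv:2602.01400. Numbering refers to the arXiv version.

Sankararaman, K. A. and Slivkins, A. Bandits with knapsacks beyond the worst case. *NeurIPS*, 2021. arXiv:2002.00253.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017. Full version: arXiv:1703.01610.

## A. Proofs

### A.1. Proof of Lemma 4.1

Let $D_{t,i}=\sum_{s<t:\,i\in S_s}(u_{s,i}-\mu_i)$. By sub-Gaussianity, for each real $\lambda$ the process $\exp(\lambda D_{t,i}-\lambda^2N_{t,i}/2)$ is a supermartingale for $(\mathcal F_{t-1})_{t\ge1}$ with initial value $1$.

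For $j\ge1$, put $x_j=1.28\log(5.2nj/\delta)$ and $\lambda_j=2^{1-j}\sqrt{x_j}$. Ville's inequality with $\lambda=\pm\lambda_j$ shows that
$$|D_{t,i}|\le\frac{x_j}{\lambda_j}+\frac{\lambda_jN_{t,i}}2\qquad\text{for all }t,i,j,\tag{3}$$
except with probability at most
$$2n\sum_{j\ge1}e^{-x_j}
=\frac{2\delta}{5.2}\Big(\frac{\delta}{5.2n}\Big)^{0.28}\sum_{j\ge1}j^{-1.28}
\le\frac{2\delta}{5.2}\cdot0.52\cdot4.6=0.92\,\delta.$$
Here we used $n\ge2$, $10.4^{-0.28}<0.52$, and $\sum_jj^{-1.28}\le1+1/0.28<4.6$.

Given $m=N_{t,i}\ge1$, take the least $j\ge1$ with $m\le4^j$, so that $z=2^{1-j}\sqrt m\in[1,2]$. We have $\max\{2m-1,e\}\ge e^j$. This is clear for $j=1$, and for $j\ge2$ it follows from $2m-1>2\cdot4^{j-1}\ge e^j$. Hence $x_j\le1.28\,h(m)$, and (3) gives
$$|D_{t,i}|\le\Big(\frac1z+\frac z2\Big)\sqrt{mx_j}\le\frac32\sqrt{1.28\,m\,h(m)}\le1.7\sqrt{m\,h(m)}.$$
Since $\hat\mu_{t,i}-\mu_i=D_{t,i}/m$, this is (1). ∎

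### A.2. Proof of Lemma 5.1

In round $t>t_0$, let $I_t$ be the least index attaining the maximum in $w_t$. It is $\mathcal F_{t-1}$-measurable. Give $I_t$ a token if $I_t\in S_t$, and let $C_{t,i}$ be the number of tokens that $i$ holds after round $t$, with $C_{t_0,i}=0$. At most one token is issued per round, so by Cauchy–Schwarz
$$\Phi_t:=\sum_{i=1}^n\sqrt{C_{t,i}}\le\sqrt{nt}.\tag{4}$$

Condition on $\mathcal F_{t-1}$, and write $i=I_t$ and $c=C_{t-1,i}$. Every token came with an allocation, and the initial allocation earned none, so $c+1\le N_{t,i}$. With probability $p_{t,i}$, the potential therefore rises by
$$\sqrt{c+1}-\sqrt c\ \ge\ d:=\frac1{2\sqrt{N_{t,i}}},$$
and otherwise it is unchanged. Since $e^{-d}\le1-d/2$ for $d\in[0,1]$,
$$\mathbb E\big[e^{-(\Phi_t-\Phi_{t-1})}\,\big|\,\mathcal F_{t-1}\big]\le1-\frac{p_{t,i}\,d}2=1-\frac{w_t}4\le e^{-w_t/4}.\tag{5}$$

Thus $\exp\big(\tfrac14\sum_{t_0<t\le T}w_t-\Phi_T\big)$, for $T\ge t_0$, is a supermartingale with initial value $1$. By Ville's inequality, it stays below $1/\eta$ for all $T$ with probability at least $1-\eta$. Taking logarithms and using (4) gives (2). ∎

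### A.3. Proof of Theorem 5.2

Take $\eta=\delta/13$. Since $0.92+1/13<1$, both (1) and (2) hold with probability at least $1-\delta$. On this event, for $t_0<t\le T$,
$$\begin{aligned}
r_t&\le M(\boldsymbol\mu^\uparrow_t\odot\mathbf p^*)-M(\boldsymbol\mu\odot\mathbf p_t)&&\text{by (1) and (A1)}\\
&\le M(\boldsymbol\mu^\uparrow_t\odot\mathbf p_t)-M(\boldsymbol\mu\odot\mathbf p_t)&&\text{by the choice of }\mathbf p_t\\
&\le L\max_i\,p_{t,i}(\mu^\uparrow_{t,i}-\mu_i)&&\text{by (A2)}\\
&\le3.4L\sqrt{h(T)}\,w_t&&\text{by (1) and }N_{t,i}\le T.
\end{aligned}\tag{6}$$
Summing over $t$ and applying (2) proves the bound, as $3.4\cdot4<14$. For $T\le t_0$ it follows from $R(T)\le R(t_0)$. Finally, (A2) gives $r_t\le L\mu_{\max}$ in every round, so $R(t_0)\le L\mu_{\max}t_0$. ∎

### A.4. Proof of Corollary 5.3

Put $g=\log\log\max\{T,e\}+b$, so that $g\ge b>1$. Using $2T-1\le T^2$ and $n\ge2$,
$$h(T)\le g+\log5.2\le3g,\qquad
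\log\frac{13}\delta\le2b\le nb,\qquad
\sqrt{nT}\le\sqrt{(nkT-nb)_+}+nb.$$
The second term in Theorem 5.2 is therefore at most $28\sqrt3\,B(T)\le49B(T)$. The first is at most $L\mu_{\max}n\le\mu_{\max}B(T)$. ∎
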